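# Jamming Bandits against Secret Codebooks: A Sharp Threshold for Minimum-Distance Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does a secret codebook keep its processing gain against a jammer that hears only ACKs and NACKs? We study a fixed codebook of $M$ equiprobable codewords of energy at most one in $N$ real dimensions. The channel is AWGN, and the receiver uses minimum-distance decoding without erasures. The jammer is synchronous and is limited only in average power. For each fixed $\alpha>1$, we give an algorithm that drives the packet error rate of every such codebook to $1-o(1)$, as $M\to\infty$, within $(2M)^\alpha\,\mathrm{poly}(N,\log M)$ packets. It works at any fixed jammer-to-signal ratio above $(\alpha/(\alpha-1))^2$, whatever the bandwidth. Conversely, for large $M$ and $N\ge C\log M$, we construct random codebooks that keep a fraction $c_\epsilon>0$ of the processing gain $N/\log_2 M$ for $M^{1-\epsilon}$ packets against every such jammer. Learning to jam therefore takes $M^{1+o(1)}$ packets in the worst case, provided that $M$ is superpolynomial in $N$, the jammer-to-signal ratio grows, and jamming plus noise stays small compared with the processing gain.

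## I. Introduction

The classical defense against jamming combines bandwidth with secrecy. A link that spreads $k$ bits over $N$ dimensions with a fresh secret code tolerates a jammer-to-signal ratio (JSR) of order $N/k$, its processing gain [5]. If the code is known, a jammer as strong as the transmitter can imitate a codeword, and the capacity is zero [6]. Between these cases lies a code that is secret but reused. Its security depends on how fast a jammer can learn.

Amuru, Tekin, van der Schaar and Buehrer [1] posed jamming as a bandit problem. Their jammer faces an unknown constellation and a receiver that decodes as if there were no jammer. It may pulse its power, and it learns from the victim's ACK/NACK packets. Their Jamming Bandits (JB) algorithm tunes a power level and a duty cycle for each of a few given waveforms. Thornton and Buehrer [2] speed up this tuning with a linear reward model.

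Against a secret code, the waveform itself must be learned, and it has $N$ coordinates. General bandit tools are costly here. The grid of JB grows exponentially with the number of continuous parameters, and the guarantees for Gaussian-kernel bandits also contain a factor exponential in the dimension [3]. Ridge bandits [4] allow a large dimension but have a single hidden direction. Oracle attacks on watermark detectors [7], [8] and reaction attacks on cryptosystems [9] learn from binary outcomes, but they exploit a particular detector or code, and the attacker controls the input. In our setting the codebook is arbitrary, and an unknown fresh codeword is added to every query.

We show that the worst-case learning time is governed by the number of codewords $M=2^k$, and only polynomially by the dimension. After slightly more than $M$ packets, up to a factor polynomial in $N$, every codebook can be jammed at a constant JSR (Theorem 2). Some codebooks keep a constant fraction of the full processing gain until slightly before $M$ packets (Theorem 3). In the regime described in the abstract, the two bounds give a sharp threshold (Theorem 4). These statements concern a static minimum-distance receiver and a jammer with no peak power limit. Table I places them among earlier results.

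**Table I. Comparison with related jamming models**

| | Known code [6] | Fresh secret code [5] | Jamming bandits [1], [2] | This paper |
|---|---|---|---|---|
| Jammer observes | the code | nothing | ACK/NACK | ACK/NACK |
| Waveforms | all | all | a given list, scaled and pulsed | all |
| JSR tolerated | $1$ | order $N/k$ | not studied | order $N/k$, then constant |
| Lower bound on learning time | not applicable | not applicable | none | $M^{1-\epsilon}$ |

The attack learns from the rare ACKs that occur under overwhelming noise. A suitable average of the noise over those packets points to an extreme codeword, which gives the jammer a linear optimization oracle for the convex hull of the secret code.

Several ingredients are known. The probability of correct decoding in centered Gaussian noise is, up to scaling, the Wills functional, whose first-order term is the Gaussian width [10], [11]. Our oracle is a directional form of that expansion. Probing a detector far from its operating point appears in [8]. We also use the core-set argument for enclosing balls [12], random directions for estimating radii [13], and random perturbation to stabilize subgradients [14]. The resistant code is a superposition code [15] with the tree structure of the generalized random energy model [16].

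Section II defines the model. Section III gives the attack, Section IV the resistant code, and Section V the threshold. Section VI concludes, and the appendices contain the proofs.

## II. System Model

The victim uses a fixed codebook $X=(x_1,\dots,x_M)$ in $\mathbb R^N$, with $M=2^k$, $k\ge1$ and $\|x_m\|\le1$. At time $t=1,\dots,n$ it receives
$$y_t=x_{m_t}+j_t+\sigma w_t .$$
The message $m_t$ is uniform and $w_t$ is standard Gaussian. They are independent of each other, of the past, and of the jamming waveform $j_t$. The receiver outputs the index of a nearest codeword, with ties going to the lowest index. We set $A_t=1$ (ACK) if this index is $m_t$, and $A_t=0$ (NACK) otherwise.

The jammer knows $N$, $M$, $n$ and its average JSR $J$, but not $X$. It chooses $j_t$ from $A_1,\dots,A_{t-1}$ and private randomness, and must always satisfy
$$\sum_{t=1}^n\|j_t\|^2\le nJ .$$
It inflicts the packet error rate $\mathrm{PER}=\frac1n\sum_tP(A_t=0)$. The best rate it can guarantee is
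$$\mathrm{PER}^*=\sup_{\text{jammers}}\ \inf_X\ \mathrm{PER}.$$
Our attack does not use the value of $\sigma$, and our converse holds even if the jammer knows it. A fixed unknown phase offset of the jammer can be absorbed into $X$.

Let $V_m$ be the decision region of message $m$, and let $\hat x(y)$ be the codeword decoded from $y$. Define
$$S(z)=\#\{m:\ x_m+z\in V_m\}.$$
Given the total disturbance $z=j_t+\sigma w_t$, an ACK occurs with probability $S(z)/M$.

Below, $g$ denotes a standard Gaussian vector in $\mathbb R^N$, and $\phi$ and $Q$ are the scalar Gaussian density and tail. The letters $C$ and $c$ denote positive absolute constants that may change between uses.

## III. Jamming an Unknown Static Codebook

### A. Probing with strong pulses

Algorithm 1 sends a large offset in a chosen direction, together with noise of random amplitude. It then sums the noise over the acknowledged packets. Here $C_0$ is a sufficiently large absolute constant.

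> **Algorithm 1: Probe$(v)$**, for a unit vector $v$ and parameters $\xi,\eta\in(0,1/2)$.
>
> 1. Set $a_-=C_0k/\xi$, $R=C_0a_-\sqrt k/\xi$, $a_+=4R/\xi$ and $T=\lceil C_0MNa_+^2/\xi^2\rceil$.
> 2. For $T$ packets, draw independent $a_t\sim\mathrm{Unif}[a_-,a_+]$ and standard Gaussian $g_t$, and send $Rv+a_tg_t$. Form
> $$\bar y=-\frac{M(a_+-a_-)}{T}\sum_t A_tg_t .$$
> 3. Run step 2 a total of $\lceil C_0\ln(1/\eta)\rceil$ times. Return an estimate that is within $\xi/3$ of more than half of the estimates, or any estimate if none qualifies.

**Theorem 1.** *Let $\sigma\le1/\xi$. For every codebook there is a vector $o$, not depending on $v$, with the following property. With probability at least $1-\eta$, the output $y$ of Probe$(v)$ satisfies*
$$\|y+o-\mu\|\le\xi\quad\text{for some }\mu\in\operatorname{conv}X\text{ with }\langle v,\mu\rangle\ge\max_m\langle v,x_m\rangle-\xi. \tag{1}$$
*A call uses $O(MNk^3\xi^{-8}\ln(1/\eta))$ packets and expected energy $O(MN^2k^6\xi^{-14}\ln(1/\eta))$.*

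*Proof:* See Appendix A.

The shift $o$ is unavoidable, because translating the codebook does not change the feedback.

As an example, take BPSK with $N=1$, $X=\{\pm1\}$, $\sigma=0$ and $v=1$. Then $S(z)=1+\mathbf 1\{|z|<1\}$ almost everywhere. For large $a$ we have $E[gS(R+ag)]\approx-2Ra^{-2}\phi(R/a)$, and the right side integrates to $-1$ over $a>0$. The mean of $\bar y$ is therefore close to the codeword $+1$.

### B. Proposed algorithm

Suppose a ball with center $c$ contains the code and has a codeword $d$ on its boundary. Then every codeword $x$ satisfies
$$\langle d-c,\,d-x\rangle\ge\tfrac12\|d-x\|^2. \tag{2}$$
Adding slightly more than $d-c$ to any codeword $x\ne d$ therefore brings it closer to $d$ than to $x$. Algorithm 2 searches for an approximate version of (2).

Given $\alpha>1$ and $0<\delta\le1/10$, set
$$\beta=1-\frac1\alpha,\quad \sigma_0=\frac{\delta^2}{\sqrt N},\quad \omega=\frac{\delta^2\sigma_0}{12},\quad \kappa=\frac{\beta\omega^2}4,\quad \nu=\frac{\kappa}{8N},\quad \xi=\frac{\kappa^3}{10^7N^4},$$
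$$\Lambda=\sqrt{2\alpha\ln(2M)},\quad \lambda=\sqrt\beta\,\Lambda,\quad K=\Big\lceil\frac{512}{\kappa^2}\Big\rceil+1,\quad L=\Big\lceil\frac{24\ln(2K/\delta)}{\kappa\,Q(\lambda)}\Big\rceil,\quad \eta=\frac{\delta}{4KL}.$$

> **Algorithm 2: Enclosing-ball jammer**
>
> 1. Start a list $Y$ with the output of Probe in any direction.
> 2. Repeat the following round at most $K$ times.
>    - Let $c$ and $r$ be the center and radius of the smallest ball containing $Y$. Choose $d\in Y$ on its boundary, and put $u=d-c$.
>    - Make $L$ independent trials. In each, draw $\theta\sim\mathrm{Unif}[0,3]$, a standard Gaussian $g$ and $\zeta\sim\mathrm{Unif}[-\nu,\nu]^N$, and call Probe in the direction of $u+\theta g/\Lambda+\zeta$.
>    - If some output $y$ has $\|y-c\|^2\ge r^2+\kappa/2$, add one such output to $Y$. Otherwise go to step 3.
> 3. Draw $j=\frac{1+\delta}{\beta}u+\sigma_0g$ once, with a fresh $g$. If $\|j\|^2\le J-\delta$, send $j$ in every remaining slot.
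>
> The jammer falls silent if steps 1 and 2 are about to exceed total energy $\delta n$, if step 3 is not reached, or if the test in step 3 fails.

### C. Lower bound on the inflicted error rate

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha>1$, $\beta=1-1/\alpha$ and $0<\delta\le1/10$, and suppose that*
$$J\ge(1+10\delta)\Big(\frac{\alpha}{\alpha-1}\Big)^2,\qquad n\ge(2M)^\alpha\Big(\frac{\alpha Nk}{\beta\delta}\Big)^{C}.$$
*Then, for every codebook and every $\sigma\ge0$, Algorithm 2 meets the power constraint and achieves*
$$\mathrm{PER}\ge\max\Big\{1-2M^{-\delta^2/64},\ \frac12-\frac1{2M}\Big\}-4\delta .$$

*Proof:* See Appendix B.

For large $k$, the choice $\delta=k^{-1/4}$ gives $\mathrm{PER}=1-o(1)$.

**Remark 1.** As $\alpha$ grows and $\delta$ shrinks, the required JSR approaches $1$. Even a jammer that knows the code cannot lower this constant in general. Take an orthonormal code and $\sigma=0$. If $\|j\|\le r<1$, an error on message $m$ requires $|\langle j,x_m\rangle|\ge1-r$, which holds for at most $(1-r)^{-2}$ messages. Hence $\mathrm{PER}\le J/r^2+(1-r)^{-2}/M$. For fixed $J<1$ and large $M$, this is bounded away from $1$ when $J<r^2<1$.

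**Remark 2.** Suppose a packet consists of many separately decoded symbols and is acknowledged only if all are correct, as in one of the models of [1]. If $\sigma=0$ and the signal points are distinct, jamming only the first symbol reproduces our model. Then $M$ is the size of the symbol alphabet, whatever the packet length. In particular, BPSK with a fixed secret spreading sequence of length $N$ loses its processing gain within $\mathrm{poly}(N)$ packets.

## IV. A Codebook That Resists Learning

Low error probability under weak jamming is not enough to prevent learning, since the jammer can pulse. The feedback must be uninformative at every amplitude. We achieve this by nesting random codes at well-separated scales.

Fix $\epsilon\in(0,1)$ and put
$$D=\lceil10/\epsilon\rceil,\qquad \tau=\frac1{16D^2},\qquad c_\epsilon=\frac{\tau^{2D}}{64}.$$
Choose $B_1,\dots,B_D\in\{2^{\lfloor k/D\rfloor},2^{\lceil k/D\rceil}\}$ with product $M$. Build a tree of depth $D$ in which each node at depth $\ell-1$ has $B_\ell$ children. Give each non-root node $v$ an independent centered Gaussian vector $f_v$ with covariance $I/N$. The messages are the leaves, and
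$$x_m=\sum_{\ell=1}^D\tau^\ell f_{m|\ell}, \tag{3}$$
where $m|\ell$ is the ancestor of $m$ at depth $\ell$.

Two leaves *split at level* $\ell$ if $\ell$ is the first depth at which their ancestors differ. Let $\mathcal G$ be the event that all $\|x_m\|\le1$ and that
$$\tau^\ell\le\|x_m-x_{m'}\|\le2\tau^\ell\quad\text{whenever $m$ and $m'$ split at level $\ell$.} \tag{4}$$
The *nested code* is (3) conditioned on $\mathcal G$. It is drawn once and used for all packets.

**Theorem 3.** *There are an absolute constant $C$ and a number $k_\epsilon$ such that the following holds for $k\ge k_\epsilon$, $N\ge Ck$, $n\le M^{1-\epsilon}$ and $\sigma\ge0$. Against any jammer, even one with unlimited power, with probability at least $1-M^{-\epsilon/5}$ the nested code delivers every packet for which*
$$\|j_t+\sigma w_t\|^2\le c_\epsilon N/k .$$
*In particular, for every jammer with average JSR $J$, the error rate averaged over the code satisfies*
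$$\mathrm{PER}\le\frac{J+N\sigma^2}{c_\epsilon N/k}+M^{-\epsilon/5}.$$

*Proof:* See Appendix C.

The proof shows that, at every amplitude, $S(z)$ is with high probability a sum of independent terms of size $O(M^{\epsilon/2})$. Its dependence on the secret is then too weak to be detected from $M^{1-\epsilon}$ binary observations.

## V. The Learning Threshold

**Theorem 4.** *Let $N\to\infty$ with*
$$\log N=o(k),\qquad J\to\infty,\qquad J+N\sigma^2=o(N/k).$$
*Then, for every fixed $\epsilon\in(0,1)$,*
$$\mathrm{PER}^*\to0\ \text{ if }n\le M^{1-\epsilon},\qquad\qquad \mathrm{PER}^*\to1\ \text{ if }n\ge M^{1+\epsilon}.$$

*Proof:* The hypotheses give $k\to\infty$ and $N/k\to\infty$. The first claim follows from Theorem 3, since an infimum over codes is at most an average. For the second, apply Theorem 2 with $\alpha=1+\epsilon/2$ and any fixed $\delta$. Its conditions eventually hold, because $J\to\infty$ and $(Nk)^C=M^{o(1)}$. Thus $\liminf\mathrm{PER}^*\ge1-4\delta$, and $\delta$ is arbitrary. ∎

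The upper restriction on $J$ cannot be dropped. By Lemma 1 in Appendix B, white noise with variance $2/\ln M$ per dimension already limits the ACK probability to $M^{-1/4}$. No learning is needed once $J\gg N/k$.

Define the regret as the expected number of packet errors forgone relative to the best jammer that knows $X$ and has the same budget.

**Corollary 1.** *Under the hypotheses of Theorem 4, the minimax regret is $(1-o(1))n$ for $n\le M^{1-\epsilon}$ and is $o(n)$ for $n\ge M^{1+\epsilon}$.*

*Proof:* An informed jammer computes the smallest ball containing $X$ and runs step 3 of Algorithm 2 with $\beta=1$ and $\delta=k^{-1/4}$. By (2) and Lemma 4 in Appendix B, it attains $\mathrm{PER}=1-o(1)$, uniformly in $X$ and $n$. Now apply Theorem 4. ∎

**Remark 3.** The attack needs a receiver that decodes even overwhelmed packets, and this suggests a defense. Let the receiver also reject whenever $\|y-\hat x(y)\|^2>\Gamma$, for some $\Gamma\ge1$, and use independent uniform unit codewords. A disturbance with $\|z\|^2>\Gamma$ never produces an ACK. For a fixed $z$ with $\|z\|^2\le\Gamma$, the spherical cap bound shows that all messages are delivered, except with probability $2M^2e^{-N/(8\Gamma)}$. Couple the feedback with $\mathbf 1\{\|z\|^2\le\Gamma\}$, which does not depend on the code. The two agree on all $n$ packets except with probability $2nM^2e^{-N/(8\Gamma)}$.

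## VI. Conclusion

With a fixed codebook and a minimum-distance receiver, bandwidth gives no lasting protection against a pulsed jammer that learns from ACKs. In the regime of Theorem 4, the best secret codebook lasts for about as many packets as it has codewords. The polynomial overhead in Theorem 2 is large and the constant $c_\epsilon$ is very small, so the threshold is an asymptotic statement. We have not determined the exact JSR required at $n=M^\alpha$ for a given $\alpha$, nor the time needed to learn the optimal low-power attack on each individual code.

## Appendix A: Proof of Theorem 1

Let $G=\max_m|\langle g,x_m\rangle|$. A union bound gives $P(G>\sqrt{2\ln(2M)}+t)\le e^{-t^2/2}$ for $t\ge0$. Hence, for each fixed $p$,
$$E\exp\big(p(G+1)/\sqrt k\big)\le C_p, \tag{5}$$
where $C_p$ depends only on $p$. We also use the fact that $x+bg$ and $x'+bg$ are within $\|x-x'\|/(2b)$ in total variation.

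*Change of measure.* Fix $u\in\mathbb R^N$ and $b\ge\sqrt k$. Write
$$\hat x=\hat x(u+bg),\qquad \chi=\frac{\langle g,\hat x\rangle}b-\frac{\|\hat x\|^2}{2b^2}.$$
Substitute $g\mapsto g-x_m/b$ in the $m$th term of $S$. Since the regions $V_m$ partition $\mathbb R^N$, every $F$ of polynomial growth satisfies
$$E[F(g)\,S(u+bg)]=E[F(g-\hat x/b)\,e^{\chi}]. \tag{6}$$

*Heat equation.* Put $\mu(u,b)=E\,\hat x(u+bg)$, a point of $\operatorname{conv}X$. Almost everywhere, $\hat x(\cdot)$ is the gradient of the Lipschitz function
$$\psi(y)=\max_m\big(\langle y,x_m\rangle-\|x_m\|^2/2\big).$$
Thus $\mu=\nabla_u\Psi$, where $\Psi(u,b)=E\psi(u+bg)$ is smooth and satisfies $\partial_b\Psi=b\,\Delta_u\Psi$. It follows that $\partial_b\mu=b\,\nabla_u(\operatorname{div}_u\mu)$. Differentiating the Gaussian density twice gives
$$\partial_b\mu(u,b)=\frac1b\,E\big[g\langle g,\hat x\rangle-\hat x\big]. \tag{7}$$

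*Expansion.* We have the identity
$$\Big(g-\frac{\hat x}b\Big)e^\chi-g-\frac{g\langle g,\hat x\rangle-\hat x}{b}
=g\Big(e^\chi-1-\chi-\frac{\|\hat x\|^2}{2b^2}\Big)-\frac{\hat x}{b}(e^\chi-1).$$
Since $|\chi|\le(G+1)/b$, the inner product of the right side with any fixed unit vector $v'$ has absolute value at most
$$b^{-2}\big(|\langle v',g\rangle|+1\big)(G+1)^2e^{(G+1)/b}.$$
By (5) and Cauchy–Schwarz, this has expectation at most $Ck/b^2$. Using (6) with $F(g)=g$, together with (7), we obtain
$$\big\|E[g\,S(u+bg)]-\partial_b\mu(u,b)\big\|\le Ck/b^2. \tag{8}$$

*Mean of the estimate.* Take $u=Rv$. Given $a$, write $ag+\sigma w=b\tilde g$, where $b=\sqrt{a^2+\sigma^2}$ and $\tilde g$ is standard Gaussian. Then $E[g\mid\tilde g]=(a/b)\tilde g$ and $(a/b)\,da=db$. With $b_\pm=(a_\pm^2+\sigma^2)^{1/2}$, this gives
$$E\bar y=-\int_{b_-}^{b_+}E[g\,S(u+bg)]\,db .$$
By (8), $E\bar y$ is within $Ck/a_-\le\xi/4$ of $\mu(u,b_-)-\mu(u,b_+)$.

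Set $o=\mu(0,b_+)$, which does not depend on $v$. The total variation bound gives $\|\mu(u,b_+)-o\|\le R/b_+\le\xi/4$. Hence $\mu:=\mu(u,b_-)$ satisfies
$$\|E\bar y+o-\mu\|\le\xi/2. \tag{9}$$

For every codeword $x$, the decoding rule gives $\langle u+b_-g,\ \hat x(u+b_-g)-x\rangle\ge-1/2$. Taking expectations and dividing by $R$ yields
$$\langle v,\mu-x\rangle\ge-\frac{b_-\,EG+1/2}{R}\ge-\xi .$$
The last step uses $EG\le C\sqrt k$ and $b_-\le2a_-$, which holds because $\sigma\le1/\xi\le a_-$.

*Fluctuations.* We have $E[\|g\|^2\mid\tilde g]\le\|\tilde g\|^2+N$. By (6), (5) and Cauchy–Schwarz, for every value of $a_t$,
$$E\big[A_t\|g_t\|^2\mid a_t\big]\le\frac1M\,E\big[\big((\|g\|+1)^2+N\big)e^{\chi}\big]\le\frac{CN}M .$$
Therefore $E\|\bar y-E\bar y\|^2\le CMNa_+^2/T\le\xi^2/360$. Each estimate is within $\xi/6$ of $E\bar y$ with probability at least $0.9$.

By Hoeffding's inequality, more than half of the estimates are this close, except with probability $\eta$. In that case step 3 finds a qualifying estimate, and every qualifying estimate is within $\xi/2$ of $E\bar y$. Together with (9), this proves (1).

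Finally, $a_+=O(k^{3/2}\xi^{-3})$, and each packet has expected energy at most $2Na_+^2$. This gives the stated costs. ∎

## Appendix B: Proof of Theorem 2

### A. Two elementary lemmas

**Lemma 1.** *Let $b>0$, and suppose that the codewords with indices in a set $\mathcal I$ lie within distance $tb$ of a point $x^\circ$. Then, for every $s\in\mathbb R^N$,*
$$\sum_{m\in\mathcal I}P(x_m+s+bg\in V_m)\le\min\big\{1+Mt/2,\ \sqrt M\,e^{t^2/2}\big\}.$$

*Proof:* The numbers $\pi_m=P(x^\circ+s+bg\in V_m)$ sum to one. By total variation, the $m$th term is at most $\pi_m+t/2$. The likelihood ratio of the two Gaussian laws has second moment at most $e^{t^2}$, so the term is also at most $\sqrt{\pi_m}\,e^{t^2/2}$. Sum these bounds, using $\sum_m\sqrt{\pi_m}\le\sqrt M$. ∎

Let $h(z)=\max_m\langle z,x_m\rangle$, and let $F_\gamma(z)=\{y\in\operatorname{conv}X:\langle z,y\rangle\ge h(z)-\gamma\}$.

**Lemma 2.** *For fixed $z$, $\gamma>0$ and $\zeta\sim\mathrm{Unif}[-\nu,\nu]^N$, we have $E\operatorname{diam}F_\gamma(z+\zeta)\le3N\sqrt{\gamma/\nu}$.*

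*Proof:* If $y\in F_\gamma(z')$ and $t>0$, then $\pm ty_i\le h(z'\pm te_i)-h(z')+\gamma$. The width of $F_\gamma(z')$ in coordinate $i$ is thus at most $(\Delta_i(z')+2\gamma)/t$, where
$$\Delta_i(z')=h(z'+te_i)+h(z'-te_i)-2h(z').$$
Since $h$ is convex and 1-Lipschitz, $\Delta_i$ is nonnegative, and its integral along any line parallel to $e_i$ is at most $2t^2$. Hence $E\Delta_i(z+\zeta)\le t^2/\nu$. Take $t=\sqrt{\gamma\nu}$ and sum over $i$. ∎

### B. The search phase

If $\sigma>1/\xi$, Lemma 1 with $x^\circ=0$ and $b=\sigma$ bounds the ACK probability of every packet by $1/M+\xi/2$, and the error bound follows. So assume $\sigma\le1/\xi$.

We first analyze steps 1 and 2 without the energy cutoff. Algorithm 2 uses only differences of outputs, so in the analysis we add $o$ to every output. Say that a call to Probe is *accurate* if (1) holds. All calls are accurate except with probability $(KL+1)\eta\le\delta/2$.

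While all calls are accurate, every point of $Y$ is within $\xi$ of $\operatorname{conv}X$. In particular, $\|c\|\le1+\xi$ and $\|u\|=r\le1+\xi$. The goal of the search is
$$\langle u,d-x\rangle\ge\frac\beta2\|d-x\|^2-\kappa\qquad\text{for all codewords }x. \tag{10}$$

**Lemma 3.** *Suppose that all calls before a round were accurate and that (10) fails in this round. Then, with probability at least $\kappa Q(\lambda)/24$, a trial draws $(\theta,g,\zeta)$ for which every accurate output $y$ satisfies $\|y-c\|^2\ge r^2+\kappa/2$.*

*Proof:* Let $x$ violate (10). Put $\rho=\|x-d\|\in(0,2+\xi]$ and $v=(x-d)/\rho$. We impose three conditions.

(i) $\theta\in[\sqrt\beta\rho+\kappa,\ \sqrt\beta\rho+2\kappa]$. This has probability $\kappa/3$.

(ii) $\langle g,v\rangle\ge\lambda$, $\|g\|\le3\sqrt N\Lambda$, and $\langle g,x'-d\rangle\le\Lambda\|x'-d\|$ for all codewords $x'$.

To bound the probability of (ii), condition on its first inequality. Since $Q(t)e^{t^2/2}$ is decreasing, the third inequality fails with conditional probability at most
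$$\frac{MQ(\Lambda)}{Q(\lambda)}\le Me^{-(\Lambda^2-\lambda^2)/2}=\frac12 .$$
The conditional mean of $\|g\|^2$ is $N+\lambda\phi(\lambda)/Q(\lambda)\le N+1+\lambda^2\le2N\Lambda^2$. So the second inequality fails with conditional probability at most $1/4$. Thus (ii) has probability at least $Q(\lambda)/4$.

(iii) With $z=u+\theta g/\Lambda$ and $\gamma=12\sqrt N\xi$, we have $\operatorname{diam}F_\gamma(z+\zeta)\le\kappa/50$. Our parameters give $3N\sqrt{\gamma/\nu}\le\kappa/100$. By Lemma 2, (iii) has probability at least $1/2$ given $(\theta,g)$.

The three conditions hold together with the stated probability. Assume that they do, and let $x'$ be a codeword maximizing $\langle z+\zeta,\cdot\rangle$. Since $\|\zeta\|\le\kappa/8$, we have $\langle z,x'\rangle\ge\langle z,x\rangle-\kappa/4$. Therefore
$$\begin{aligned}
\tfrac12\big(\|x'-c\|^2-r^2\big)&=\langle u,x'-d\rangle+\tfrac12\|x'-d\|^2\\
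&\ge\langle u,x'-d\rangle+\theta\|x'-d\|-\theta^2/2\\
&\ge\langle z,x'-d\rangle-\theta^2/2\\
&\ge\langle u,x-d\rangle+\theta\sqrt\beta\rho-\theta^2/2-\kappa/4\\
&=\langle u,x-d\rangle+\tfrac\beta2\rho^2-\tfrac12(\theta-\sqrt\beta\rho)^2-\kappa/4\\
&\ge\kappa-2\kappa^2-\kappa/4\ \ge\ \kappa/2 .
\end{aligned}$$

Also $\|z+\zeta\|\le12\sqrt N$. So the point $\mu$ in (1) belongs to $F_\gamma(z+\zeta)$, as does $x'$. An accurate output thus has $\|y-x'\|\le\kappa/50+\xi\le\kappa/25$. Since $\|x'-c\|\le3$, we get
$$\|y-c\|^2\ge r^2+\kappa-6\kappa/25\ge r^2+\kappa/2 .\qquad∎$$

Next we bound the number of rounds. Suppose a point $y$ is added, and let the new smallest ball have center $c'$ and radius $r'\le1+\xi$. The old center $c$ is a convex combination of the old boundary points. Averaging their squared distances to $c'$ gives
$$\Delta:=r'^2-r^2\ge\|c'-c\|^2 .$$
Using $\sqrt\Delta\le r'\le2$, we obtain
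$$r^2+\kappa/2\le\|y-c\|^2\le(r'+\sqrt\Delta)^2\le r^2+8\sqrt\Delta .$$
Each addition therefore raises $r^2$ by at least $\kappa^2/256$. Since $r^2<2$, step 3 is reached within $K$ rounds.

By Lemma 3 and the choice of $L$, a round in which (10) fails contains no favorable trial with probability at most $\delta/(2K)$. Hence, with probability at least $1-\delta$, all calls are accurate and step 3 is reached with (10) in force.

### C. The jamming phase

**Lemma 4.** *Let $0<\beta\le1$, with $\sigma_0,\omega,\kappa,\xi$ as in Section III-B. Suppose that $d$ is within $\xi$ of $\operatorname{conv}X$, that $\|u\|\le2$, and that (10) holds. Then, for every $\sigma$, the waveform $\frac{1+\delta}\beta u+\sigma_0g$ produces an ACK with probability at most*
$$\min\Big\{2M^{-\delta^2/64},\ \frac12+\frac1{2M}+\frac\delta2\Big\}.$$

*Proof:* Put $s=(1+\delta)u/\beta$ and $b=(\sigma^2+\sigma_0^2)^{1/2}$, so that the total disturbance has the law of $s+bg$. Let $x^*$ be a codeword maximizing $\langle u,\cdot\rangle$. Then $\langle u,d-x^*\rangle\le2\xi\le\kappa$, and (10) gives $\|d-x^*\|^2\le4\kappa/\beta=\omega^2$.

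Fix $t\ge\delta$, and consider a codeword $x$ with $\rho:=\|x-x^*\|>tb$. Then $\omega\le\delta\rho/12$. By (10),
$$\langle u,x^*-x\rangle\ge\frac\beta2(\rho-\omega)^2-2\kappa=\frac\beta2(\rho^2-2\rho\omega)\ge\frac\beta2\rho^2\Big(1-\frac\delta6\Big).$$
It follows that $\langle s,x^*-x\rangle\ge\rho^2/2+\delta\rho^2/4$. Correct decoding of $x$ requires $\langle s+bg,x^*-x\rangle\le\rho^2/2$, which has probability at most $Q(\delta t/4)$.

There are at most $M-1$ such codewords, and Lemma 1 with $x^\circ=x^*$ covers the others. The ACK probability is therefore at most
$$\frac{M-1}{M}\,Q(\delta t/4)+\min\Big\{\frac1M+\frac t2,\ \frac{e^{t^2/2}}{\sqrt M}\Big\}.$$
Taking $t^2=\frac12\ln M$ gives at most $M^{-\delta^2/64}+M^{-1/4}$, which proves the first bound. Taking $t=\delta$ proves the second. ∎

### D. Time and energy

We have $1/Q(\lambda)\le C(1+\lambda)e^{\lambda^2/2}=C(1+\lambda)(2M)^{\alpha-1}$. By Theorem 1, both the number of packets and the expected energy used by at most $KL+1$ calls are bounded by
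$$(2M)^\alpha\Big(\frac{\alpha Nk}{\beta\delta}\Big)^{C'}$$
for an absolute constant $C'$. With $C=C'+2$ in Theorem 2, both are at most $\delta^2n$. By Markov's inequality, the energy cutoff occurs with probability at most $\delta$.

In step 3, $\|\sigma_0g\|\le\delta$ except with probability $\delta^2$. When this holds and $\|u\|\le1+\xi$,
$$\|j\|^2\le\frac{((1+\delta)^2+\delta)^2}{\beta^2}\le\frac{1+8\delta}{\beta^2}\le J-\delta ,$$
so the test is passed. In all cases the total energy is at most $\delta n+(J-\delta)n=nJ$.

The learning slots, a failed search, the cutoff and a failed test together lower the PER by at most $\delta^2+\delta+\delta+\delta^2$. Lemma 4 now gives the theorem. ∎

## Appendix C: Proof of Theorem 3

We work with the unconditioned ensemble (3) until the final step, and take $k$ large in terms of $\epsilon$.

If $m$ and $m'$ split at level $\ell$, then $x_m-x_{m'}$ is centered Gaussian with covariance $v_\ell I/N$, where $2\tau^{2\ell}\le v_\ell\le2.1\tau^{2\ell}$. Each $x_m$ has covariance $v_1I/(2N)$. Chi-square concentration gives
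$$P(\mathcal G^c)\le3M^2e^{-cN}\le1/M\qquad\text{for }N\ge Ck .$$

### A. One packet

For $p,q\in[0,1]$, define the squared Hellinger distance
$$\mathsf d(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$
It is at most $2$. For $0<q<1$ it is also at most $(p-q)^2/(q(1-q))$.

**Lemma 5.** *There is a deterministic function $q:\mathbb R^N\to[0,1]$ such that $q(z)=1$ whenever $\|z\|^2\le c_\epsilon N/k$, and such that every $z$ satisfies*
$$E_X\,\mathsf d\big(S(z)/M,\ q(z)\big)\le8M^{\epsilon/2-1}.$$

*Proof:* Fix $z$ and put $a=\|z\|/\sqrt N$. Say that $m'$ *beats* $m$ if
$$\langle z,x_{m'}-x_m\rangle>\tfrac12\|x_{m'}-x_m\|^2 .$$
Ties have probability zero, so $S(z)$ counts the unbeaten leaves. Call level $\ell$ *safe* if $\tau^\ell\ge8a\sqrt k$. The safe levels are $1,\dots,\ell_0$ for some $0\le\ell_0\le D$.

*Safe levels.* If $m$ and $m'$ split at a safe level $\ell$, then
$$P\big(\langle z,x_{m'}-x_m\rangle\ge\tau^{2\ell}/2\big)\le e^{-64k/16.8}\le M^{-3}.$$
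By (4), outside $\mathcal G^c$ and a further event of probability at most $1/M$, no leaf is beaten by one that splits from it at a safe level.

For a node $v$ at depth $\ell_0$, let $S_v$ count the leaves under $v$ that are not beaten by another leaf under $v$. Outside the exceptional events, $S(z)=\sum_vS_v$. Each $S_v$ depends only on the vectors attached strictly below $v$, so the $S_v$ are i.i.d.

*Fine levels.* Let $\ell_0+2\le\ell\le D$, and fix a node at depth $\ell-1$. For each of its children $b$, put
$$T_b=\max_{m\text{ under }b}\ \sum_{i=\ell}^D\tau^i\langle z,f_{m|i}\rangle .$$
Call $b$ *alive* if $T_b\ge\max_{b'}T_{b'}-2\tau^{2\ell}$, where the maximum runs over these children. On $\mathcal G$, every leaf under a child that is not alive is beaten by a leaf attaining this maximum.

The $T_b$ are i.i.d. Each has the form $a\tau^\ell G_b+Y_b$, where $G_b$ is standard normal and independent of $Y_b$. Put $s=2\tau^\ell/a$ and $H=M^{1/D^2}$. Level $\ell_0+1$ is not safe, so $s\le16\tau\sqrt k=\sqrt k/D^2$, and hence $e^{Ds^2/2}\le H$.

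Choose $t$ with $P(T_b>t)=H/B_\ell$. This is possible because $T_b$ has a density and $H<B_\ell$ for large $k$. Shifting $G_b$ by $s$ and applying Hölder's inequality gives
$$P(T_b>t-2\tau^{2\ell})=E\big[\mathbf 1\{T_b>t\}\,e^{sG_b-s^2/2}\big]\le(H/B_\ell)^{1-1/D}\,e^{Ds^2/2}.$$
The number of children with $T_b>t-2\tau^{2\ell}$ is therefore binomial with mean at most $H^2B_\ell^{1/D}\le2H^3$. By Chernoff's bound, it exceeds $H^4$ with probability at most $e^{-H^4+2(e-1)H^3}\le e^{-H}$. Also, $P(\max_bT_b\le t)\le e^{-H}$.

So at most $H^4$ children are alive, except with probability $2e^{-H}$. There are at most $M$ internal nodes, and $2Me^{-H}\le1/M$ for large $k$. The bound thus holds at all nodes of depth $\ell_0+1,\dots,D-1$ at once, except with probability $1/M$.

On $\mathcal G$, a leaf counted by $S_v$ has alive ancestors at all depths $\ell_0+2,\dots,D$. Allowing all children at depth $\ell_0+1$, we get
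$$S_v\le2M^{1/D}H^{4D}=2M^{5/D}=:W .$$
This also holds when $\ell_0=D$, since then $S_v=1$.

*Comparison.* Put $U_v=\min\{S_v,W\}$, $\tilde p=\frac1M\sum_vU_v$ and $q=q(z)=E\tilde p$. We have shown that $S(z)/M=\tilde p$ except with probability $3/M$. If $\|z\|^2\le c_\epsilon N/k$, then all levels are safe and $q=1$.

Let $L_0$ be the number of leaves under one node $v$, and let $W_0=\min\{W,L_0\}$. Since $0\le U_v\le W_0$ and $EU_v=qL_0$,
$$\operatorname{Var}U_v\le qL_0(W_0-qL_0)\le q(1-q)L_0W .$$
There are $M/L_0$ independent terms, so $\operatorname{Var}\tilde p\le q(1-q)W/M$. Hence $E\,\mathsf d(\tilde p,q)\le W/M$. If $q\in\{0,1\}$, the same bound holds because $\tilde p=q$ almost surely. Altogether,
$$E\,\mathsf d\big(S(z)/M,q\big)\le\frac{W+6}M\le8M^{\epsilon/2-1}.\qquad∎$$

### B. Adaptive jammers

We pass to $n$ packets by a Hellinger chain argument. Such arguments are known (compare [17]), and we give the short version needed here.

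Write $z_t=j_t+\sigma w_t$, $p_t=S(z_t)/M$ and $q_t=q(z_t)$. Let $P$ be the true joint law of the code, the jammer's randomness, the noise and the feedback. Let $P_0$ be the same experiment, except that $A_t$ is drawn with success probability $q_t$ instead of $p_t$. Under $P_0$, the sequence $(z_t,A_t)$ is independent of $X$. Lemma 5 therefore gives
$$\mathcal H:=E_0\sum_{t=1}^n\mathsf d(p_t,q_t)\le8nM^{\epsilon/2-1}\le8M^{-\epsilon/2}.$$

Define $\rho_t=\sqrt{p_t/q_t}$ if $A_t=1$, and $\rho_t=\sqrt{(1-p_t)/(1-q_t)}$ otherwise. Put $Z=\prod_t\rho_t$. Then $Z^2$ is the density of the part of $P$ that is absolutely continuous with respect to $P_0$.

Under $P_0$, condition on the code, the past and $z_t$. Then $\rho_t-1$ has mean $-\mathsf d(p_t,q_t)/2$ and second moment at most $\mathsf d(p_t,q_t)$. Separating the conditional means from the martingale part gives
$$E_0\Big|\sum_t(\rho_t-1)\Big|\le\frac{\mathcal H}2+\sqrt{\mathcal H},\qquad E_0\sum_t(\rho_t-1)^2\le\mathcal H .$$

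We also have
$$(1-Z)_+\le\Big|\sum_t(\rho_t-1)\Big|+4\sum_t(\rho_t-1)^2 .$$
Indeed, if some $\rho_t<1/2$, the right side exceeds one. Otherwise, use $1-Z\le-\sum_t\ln\rho_t$ and the inequality $\ln\rho\ge(\rho-1)-(\rho-1)^2$ for $\rho\ge1/2$.

Let $\mathcal B$ be the event that some packet with $\|z_t\|^2\le c_\epsilon N/k$ receives a NACK. Then $P_0(\mathcal B)=0$, so
$$P(\mathcal B)\le1-E_0Z^2\le2E_0(1-Z)_+\le2\sqrt{\mathcal H}+9\mathcal H .$$
Conditioning on $\mathcal G$ at most doubles this probability. For large $k$ the result is at most $M^{-\epsilon/5}$, which proves the first claim.

For a jammer with average JSR $J$, we have $\frac1n\sum_tE\|z_t\|^2\le J+N\sigma^2$. Markov's inequality bounds the expected fraction of packets with $\|z_t\|^2>c_\epsilon N/k$ by $(J+N\sigma^2)/(c_\epsilon N/k)$. Outside $\mathcal B$, all other packets are delivered. This proves the second claim. ∎
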